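\documentclass[]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Gr}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ksq}{\kappa_{\mathrm{sq}}}

\begin{document}

\title{A Square-Root Barrier for Accelerating Consensus\\ by Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apers and Sarlette proposed to optimize the edge weights of a network for a second-order consensus filter, and noted that this problem is not convex. This paper determines, up to logarithmic factors, how well it can be solved in polynomial time. For symmetric weights with positive semidefinite Laplacian on $N$ nodes, it is NP-hard to tell whether the best spectral gap of the filter is at least a constant or is $O(1/\sqrt N)$. Conversely, a semidefinite program on the square graph can be rounded to weights whose gap is within a factor $O(\sqrt N\log^2N)$ of the optimum. If only nonnegative weights are allowed, approximation within $N^{1/2-\epsilon}$ remains NP-hard. The same constructions show that the square-graph bound can be off by a factor of order $\sqrt N$, and that negative weights can gain such a factor. Both factors are the largest possible up to $O(\log^2N)$.
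\end{abstract}

\section{Consensus preconditioning}\label{sec:intro}

Two classical ways to speed up average consensus lead to convex problems. For the plain iteration one can optimize the link weights \cite{boyd2004,xiao2004}, and for given weights one can optimize a polynomial filter \cite{kokiopoulou2009,montijano2013}. Apers and Sarlette \cite{apers2015} combined the two for filters of order two, and observed large gains when the weights gather the spectrum in two clusters. The present paper shows how much of that gain an efficient algorithm can be guaranteed to find.

Let $\Gr$ be a connected undirected graph with $N\ge3$ nodes and maximum degree $\Delta$. Real edge weights $w_{uv}$ define a Laplacian $L$ through $f^TLf=\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2$. Individual weights may be zero or negative. Throughout the paper we require $L$ to be \emph{admissible}, meaning positive semidefinite with kernel spanned by the all-ones vector $\one$. This says that unfiltered consensus converges for a suitable gain, which is the setting of \cite[Theorem 1]{apers2015}. The filtered dynamics is
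\begin{equation*}
x(k+2)=p_2(L)\,x(k),\qquad \deg p_2\le2,\quad p_2(0)=1 .
\end{equation*}
Its rate $\mu_2(L)$ is the minimum over $p_2$ of the largest $|p_2(\lambda)|$ at a nonzero eigenvalue $\lambda$ of $L$. We measure performance by
\begin{equation*}
\kappa(L)=\frac{1+\mu_2(L)}{1-\mu_2(L)}\, .
\end{equation*}
This is within a factor two of the inverse spectral gap $1/(1-\mu_2)$. For large $\kappa$, reducing the worst-case error by a constant factor takes a number of steps proportional to $\kappa$.

\emph{Preconditioning} means minimizing $\kappa(L)$ over the weights. We write $\kappa^*(\Gr)$ for the infimum over admissible $L$, and $\kappa^+(\Gr)$ for the infimum when the weights must also be nonnegative. The square graph $\Gr^2$ links all pairs of nodes at distance one or two. Let $\ksq(\Gr)$ be the least ratio between the extreme nonzero eigenvalues of an admissible Laplacian on $\Gr^2$. The square-graph bound \cite[Proposition 3]{apers2015} is the first inequality in
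\begin{equation}\label{eq:chain}
\ksq(\Gr)\le\kappa^*(\Gr)\le\kappa^+(\Gr).
\end{equation}

In \cite{apers2015} the weights are found by gradient descent. That paper leaves open whether a tractable reformulation exists, and identifies the projection of a solution on $\Gr^2$ back to $\Gr$ as an obstacle. Wang and Ong \cite{wang2017} later treated a related objective, the degree of the minimal polynomial of $L$, with a nuclear-norm heuristic. For time-varying weights, Hendrickx et al.\ \cite{hendrickx2014} showed that diameter two does not suffice for two-step consensus, so the first inequality in \eqref{eq:chain} can be strict. Hardness is known for the different problem of slowing down consensus by deleting edges \cite{etesami2020}. We know of no earlier hardness result or approximation guarantee for the preconditioner.

We prove that the threshold of approximability is at the square root of the network size.
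\begin{itemize}
\item It is NP-hard to distinguish $\kappa^*=O(1)$ from $\kappa^*=\Omega(\sqrt N)$. For each large fixed degree bound $\Delta$, it is NP-hard to distinguish $\kappa^*=O(1)$ from $\kappa^*=\Omega(\sqrt\Delta)$ (Theorem \ref{th:hard}).
\item It is NP-hard to approximate $\kappa^+$ within $N^{1/2-\epsilon}$ (Theorem \ref{th:clique}).
\item A polynomial-time algorithm finds nonnegative weights with $\kappa(L)=O(\kappa^*\sqrt N\log^2N)$. When $\kappa^*=O(1)$, it also achieves $O(\sqrt\Delta\log\Delta)$ (Theorem \ref{th:alg}).
\end{itemize}
In addition, each inequality in \eqref{eq:chain} can be loose by a factor $\Omega(\sqrt N)$, while the two together never lose more than $O(\sqrt N\log^2N)$.

Section \ref{sec:clusters} gives sufficient and necessary conditions for a well-clustered spectrum. Section \ref{sec:hard} proves hardness for real weights and Section \ref{sec:nonneg} for nonnegative weights. Section \ref{sec:alg} presents the matching preconditioner, and Section \ref{sec:discussion} discusses what remains open.

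Implied constants are absolute. We write $J=\one\one^T/N$, $e_u$ for a coordinate vector, $\one_S$ for the indicator of a set $S$, and $\|\cdot\|$ for the Euclidean or operator norm. The \emph{weighted degree} of $u$ is $L_{uu}$.

\section{Spectra with two clusters}\label{sec:clusters}

\subsection{Sufficient conditions}

Suppose that a polynomial $q$ of degree at most two, with $q(0)=0$, maps the nonzero eigenvalues of $L$ into $[a,b]$, where $a>0$. Then the filter $1-2q/(a+b)$ shows that $\kappa(L)\le b/a$. This leads to the criterion used for all our upper bounds.

\begin{proposition}\label{prop:bands}
Let $L$ be admissible with nonzero eigenvalues at least $\alpha>0$. Let $T\ge\alpha$ and $\Lambda>0$.\newline
(a) If every eigenvalue of $L$ is within $T$ of $0$ or of $\Lambda$, then $\kappa(L)\le9T/\alpha$.\newline
(b) Let $L=\Lambda\Pi+M$, where $\Pi$ is an orthogonal projection and $\Pi^\perp=I-\Pi$. If
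$$\|\Pi M\Pi\|\le T,\qquad\|\Pi^\perp M\Pi^\perp\|\le T,\qquad\|\Pi^\perp M\Pi\|^2\le T\Lambda,$$
then $\kappa(L)\le18T/\alpha$.
\end{proposition}
\begin{proof}
(a) If $\Lambda<2T$, the nonzero eigenvalues lie in $[\alpha,3T]$ and we take $q(\lambda)=\lambda$. Otherwise $q(\lambda)=\lambda(\Lambda+2T-\lambda)/\Lambda$ maps $[\alpha,T]$ into $[\alpha,2T]$, and $[\Lambda-T,\Lambda+T]$ into $[T/2,9T/2]$.

(b) Put $B=\Pi M\Pi^\perp+\Pi^\perp M\Pi$ and $A=\Lambda\Pi+B$. Since $\Pi B+B\Pi=B$, we have $A(A-\Lambda I)=B^2$. Each eigenvalue $\lambda$ of $A$ thus satisfies $0\le\lambda(\lambda-\Lambda)\le T\Lambda$, so it lies in $[-T,0]\cup[\Lambda,\Lambda+T]$. As $\|L-A\|\le T$, part (a) applies with $2T$.
\end{proof}

\subsection{Necessary conditions}\label{sec:necessary}

Fix an admissible $L$, write $\kappa=\kappa(L)$, and let $\Lambda$ be the sum of its smallest and largest nonzero eigenvalues. By \cite[Theorem 1]{apers2015}, the optimal filter has $I-p_2(L)$ proportional to $Q=L-L^2/\Lambda$, and $\kappa$ is the ratio between the extreme nonzero eigenvalues of $Q$. In all lower bounds we rescale $L$ so that
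\begin{equation*}
I-J\preceq Q\preceq\kappa I .
\end{equation*}
Since $L\succeq Q$, every weighted degree is then at least $1/2$. Define
$$W=I-L/\Lambda,\qquad \delta_u=W_{uu},\qquad\eta=\kappa/\Lambda .$$
The matrix $W$ vanishes on pairs of distinct non-adjacent nodes, and
\begin{equation}\label{eq:W}
W\one=\one,\qquad0\prec W\preceq I,\qquad0\preceq W-W^2\preceq\eta I,\qquad WLW\preceq\kappa W .
\end{equation}
The last two relations follow from $W-W^2=Q/\Lambda$ and $WLW=QW$.

When $\Lambda$ is much larger than $\kappa$, the matrix $W$ is close to the projection on the lower cluster. The next proposition gives three constraints on it. A large star anywhere in the graph forces $\Lambda$ to be large. A node $h$ with many leaves needs a small $\delta_h$. Finally, a small $\delta_h$ needs about $1/\eta$ neighbors, unless these neighbors are otherwise connected.

\begin{proposition}\label{prop:necessary}
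With the above normalization, the following hold.\newline
(a) If some node is adjacent to $s$ leaves, then $\Lambda\ge s/2$.\newline
(b) Let $C$ and $S$ be disjoint sets of nodes such that all neighbors of nodes of $C$ lie in $S$. Then $|C|\le6\kappa\;\one^T(W_{SS})^{-1}\one$.\newline
(c) Let $U$ be an independent set containing all but $k$ neighbors of a node $h$, and no other nodes. Let $X$ consist of $h$ and the nodes with at least two neighbors in $U$. Then
$$1\le\sqrt{\eta|U|}+(|X|+k+1)\sqrt{\delta_h}\,.$$
\end{proposition}
\begin{proof}
(a) Let $C$ be the set of these leaves, and $d=\one_C^TL\one_C=\sum_{c\in C}L_{cc}\ge s/2$. The entry of $L\one_C$ at their common neighbor is $-d$. Hence $0\le\one_C^TQ\one_C\le d-d^2/\Lambda$, that is, $\Lambda\ge d$.

(b) Let $x$ equal $(W_{SS})^{-1}\one$ on $S$ and zero elsewhere. Put $f=Wx$ and $\tau=x^TWx=\one^T(W_{SS})^{-1}\one$. Then $f=1$ on $S$, and \eqref{eq:W} gives $\|f\|^2\le\tau$ and $f^TLf\le\kappa\tau$. Let $g$ be obtained from $f$ by setting its values on $C$ to $1$. Every edge at $C$ ends in $S$, so
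$$f^TLf=g^TLg+\sum_{c\in C}L_{cc}(1-f_c)^2\ge\tfrac12\sum_{c\in C}(1-f_c)^2 .$$
Therefore $|C|\le2\sum_C(1-f_c)^2+2\sum_Cf_c^2\le(4\kappa+2)\tau\le6\kappa\tau$.

(c) For distinct $u,v\in U$ we have $(W-W^2)_{uv}=-\sum_{s\in X}W_{us}W_{sv}$. Thus
$$(W-W^2)_{UU}=D-YY^T,\qquad Y=W_{UX},\quad D\text{ diagonal}.$$
Since $D\preceq\eta I+YY^T$ and $Y$ has rank at most $|X|$, at most $|X|$ entries of $D$ exceed $\eta$. Let $U_0\subseteq U$ index the other entries. Since $YY^T\preceq D$ and $h\in X$,
$$\Big(\sum_{u\in U_0}W_{uh}\Big)^2\le\one_{U_0}^TD\,\one_{U_0}\le\eta|U| .$$
Column $h$ of $W$ sums to $1$. Outside $U_0$ it has at most $|X|+k+1$ nonzero entries, each of modulus at most $\sqrt{\delta_h}$ because $0\preceq W\preceq I$.
\end{proof}

\section{Hardness of spectral clustering}\label{sec:hard}

\subsection{Tuning a star by symmetry breaking}

It was observed in \cite{apers2015} that unequal weights towards the two hubs of the complete bipartite graph $\mathcal K(2,m)$ improve the filter. We use a variant in which the two hubs $a,b$ are adjacent. Let every node of a set $C$ be adjacent to both, and put
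\begin{equation}\label{eq:star}
x=\tfrac12(e_a+e_b)+t(e_a-e_b),\qquad L_{x,C}=\sum_{c\in C}(e_c-x)(e_c-x)^T .
\end{equation}
Each summand annihilates $\one$ and is supported on a triangle, so $L_{x,C}$ is a positive semidefinite Laplacian on the graph. It acts as a star whose center is a virtual node with value $x^Tf$. The Gram matrix of the vectors $e_c-x$ is $I+\|x\|^2\one\one^T$. Hence the eigenvalues of $L_{x,C}$ lie in
\begin{equation}\label{eq:starspec}
\{0,\;1,\;1+|C|\,\|x\|^2\}.
\end{equation}
As $\|x\|^2=\frac12+2t^2$, the top eigenvalue can be raised to any height without moving the others. We write $L_{h,C}$ for the ordinary star, $x=e_h$, which has no such freedom.

The reduction offers each group of nodes three edges that could serve as its tuned center. The key point is that the two edges of an induced path on three nodes cannot both serve.

\subsection{Reduction from satisfiability}

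We use two known results. Satisfiability is NP-complete for formulas with exactly three distinct variables per clause and at most four occurrences of each variable \cite{tovey1984}. For each $s\ge2$ there is an explicit graph on $s^2$ nodes, of degree at most $8$, whose unweighted Laplacian has second eigenvalue at least an absolute positive constant \cite{gabber1981}.

Let $\phi$ be such a formula, in which every variable occurs, and let $m\ge5$ be an integer. The graph $\Gr_{\phi,m}$ has the following parts.
\begin{itemize}
\item For each variable $v$ there is a path $v-b_v-\bar v$, whose ends are named after the two literals. We call these nodes \emph{hubs}. For a literal $\ell$ of $v$ we write $b_\ell=b_v$.
\item For each clause $j$, let $S_j$ consist of the six hubs $\ell,b_\ell$ with $\ell$ in the clause. There are $m$ \emph{clients} and $m$ \emph{connectors} of the clause, each adjacent to all of $S_j$.
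\item There is a node $r$ with $m^2$ leaves.
\item The \emph{backbone} is the smallest expander as above with enough nodes for the following attachments. Each connector is joined to its own backbone node, and $r$ is joined to $m^2$ further backbone nodes.
\end{itemize}
The maximum degree is $2m^2$, attained at $r$. If $\phi$ has at most $m$ clauses, then $N=\Theta(m^2)$.

\begin{proposition}\label{prop:yes}
If $\phi$ is satisfiable, then $\kappa^*(\Gr_{\phi,m})=O(1)$.
\end{proposition}
\begin{proof}
Fix a satisfying assignment and let each clause choose one true literal. For a chosen literal $\ell$, let $C_\ell$ contain the clients and connectors of all clauses that chose it. Put $\Lambda=2m^2$. Since $|C_\ell|\le8m$, there is a vector $x_\ell$ as in \eqref{eq:star}, on the edge $\{\ell,b_\ell\}$, with $|C_\ell|\,\|x_\ell\|^2=\Lambda$. Let $C_r$ be the set of all $\Lambda$ neighbors of $r$, and take
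$$L=\sum_\ell L_{x_\ell,C_\ell}+L_{r,C_r}+L_0 .$$
Here $L_0$ has weight one on the backbone edges, on the edges from connectors to the backbone, on the paths $v-b_v-\bar v$, and on one edge from each $b_v$ to an adjacent connector. These edges form a graph of bounded degree, so $\|L_0\|=O(1)$.

At most one literal of each variable is chosen, so the stars have disjoint supports. By \eqref{eq:starspec}, their sum has its spectrum in $\{0,1,\Lambda+1\}$. All eigenvalues of $L$ are therefore within $O(1)$ of $0$ or $\Lambda$.

We bound the second eigenvalue by the usual comparison along paths \cite{diaconis1993}. Add a virtual node with value $x_\ell^Tf$ for each chosen literal. Then $f^TLf$ is the sum of squared differences over the edges of an unweighted graph. In this graph, route each original node to the backbone as follows.
\begin{itemize}
\item A connector uses its backbone edge. Pair the clients of each clause with its connectors, and route a client through the virtual node and its partner.
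\item Pair the leaves of $r$ with its backbone neighbors, and route each leaf through $r$ to its partner. Route $r$ to any backbone neighbor.
\item Route the hubs of a variable $v$ through $b_v$ and the connector selected in $L_0$.
\end{itemize}
These paths have length at most three. Each edge, and each endpoint in the backbone, is used $O(1)$ times. By Cauchy--Schwarz,
$$\|f\|^2\le O(1)\Big(f^TLf+\sum_{u\in\text{backbone}}f_u^2\Big).$$
If $f$ has mean zero on the backbone, the last sum is $O(f^TLf)$ by expansion. A vector orthogonal to $\one$ can be brought to this form by adding a constant, which preserves $f^TLf$ and does not decrease the norm. So $L$ is admissible with second eigenvalue $\Omega(1)$, and Proposition \ref{prop:bands}(a) applies.
\end{proof}

\begin{proposition}\label{prop:no}
Let $L$ be admissible on $\Gr_{\phi,m}$, and put $\delta_0=54^{-2}$.\newline
(a) If $\kappa(L)\le m/64$, then $\delta_h\ge\delta_0$ for every hub $h$.\newline
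(b) If $\phi$ is unsatisfiable, then $\kappa(L)\ge10^{-6}m$.
\end{proposition}
\begin{proof}
(a) Proposition \ref{prop:necessary}(a) at $r$ gives $\eta\le2\kappa/m^2\le1/(32m)$. Let $U$ be the set of clients and connectors adjacent to $h$. It is independent, has at most $8m$ elements, and misses at most two neighbors of $h$. A node with two neighbors in $U$ lies in one of the at most four sets $S_j$ containing $h$, so $|X|\le24$. Proposition \ref{prop:necessary}(c) now gives $1\le\frac12+27\sqrt{\delta_h}$.

(b) We may assume $\kappa\le m/64$. Call a literal $\ell$ \emph{active} if $W_{\ell b_\ell}^2>\frac12\delta_\ell\delta_{b_\ell}$. View $W$ as a Gram matrix. The vectors of $v$ and $\bar v$ are orthogonal, since these nodes are not adjacent. Bessel's inequality gives
$$\frac{W_{vb_v}^2}{\delta_v}+\frac{W_{\bar vb_v}^2}{\delta_{\bar v}}\le\delta_{b_v},$$
so $v$ and $\bar v$ are not both active. Some assignment thus makes all active literals true. It violates a clause $j$, and that clause has no active literal.

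The matrix $W_{S_jS_j}$ is block diagonal, with one $2\times2$ block for each literal of the clause. The block of an inactive literal dominates $1-1/\sqrt2$ times its diagonal part. By (a) we get $W_{S_jS_j}\succeq(\delta_0/4)I$. Proposition \ref{prop:necessary}(b), applied to the $m$ clients of clause $j$, yields $m\le6\kappa\cdot24/\delta_0<10^6\kappa$.
\end{proof}

\begin{theorem}\label{th:hard}
There are absolute constants $c_1,c_2>0$ such that the following problems are NP-hard.\newline
$\bullet$ Given a connected graph on $N$ nodes, distinguish $\kappa^*\le c_1$ from $\kappa^*\ge c_2\sqrt N$.\newline
$\bullet$ For any fixed, sufficiently large $\Delta$: given a connected graph of maximum degree at most $\Delta$, distinguish $\kappa^*\le c_1$ from $\kappa^*\ge c_2\sqrt\Delta$.
\end{theorem}
\begin{proof}
Apply Propositions \ref{prop:yes} and \ref{prop:no}. For the first item, let $m$ be the maximum of the number of clauses and a large constant, so that $N=\Theta(m^2)$. For the second, let $m=\lfloor\sqrt{\Delta/2}\rfloor$. In both cases $\Gr_{\phi,m}$ is built in polynomial time.
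\end{proof}

The value $\kappa(L)$ of given weights can be estimated from their spectrum. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time preconditioner always returns weights within a factor $o(\sqrt N)$ of the optimum.

\section{Nonnegative weights}\label{sec:nonneg}

Negative weights may be excluded for robustness to link failure \cite[Section 4.2]{apers2015}. The matrix $W$ of Section \ref{sec:necessary} is then stochastic, and all terms in the quadratic form of $L/\Lambda$ are nonnegative. Evaluate this form at $We_s$, keep only the edges at a node $v$, and use \eqref{eq:W}. This gives, for all nodes $v$ and $s$,
\begin{equation}\label{eq:key}
\sum_uW_{vu}\,(W_{us}-W_{vs})^2\le\eta\,\delta_s .
\end{equation}

\subsection{The gain from repulsion}

The simulations in \cite{apers2015} indicate that repulsion between nodes can help. The next result shows that it can gain a polynomial factor.

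\begin{proposition}\label{prop:repulsion}
There are arbitrarily large graphs with $\kappa^*=O(1)$ and $\kappa^+=\Omega(\sqrt N)$.
\end{proposition}
\begin{proof}
Take $\Gr_{\phi,m}$ with $\phi$ a single clause and $m$ large. Then $N=\Theta(m^2)$ and $\kappa^*=O(1)$. Consider nonnegative weights with $\kappa\le m/64$. Each client has weighted degree at least $1/2$, hence an edge of weight at least $1/12$. Some hub $h$ is an end of at least $m/6$ such edges. We have $\delta_h\ge\delta_0$ by Proposition \ref{prop:no}(a), so at most $2/\delta_0$ nodes $u$ have $W_{uh}>\delta_h/2$. Multiplying \eqref{eq:key} for $v=s=h$ by $\Lambda$ gives
$$\kappa\,\delta_h\ge\Big(\frac m6-\frac2{\delta_0}\Big)\frac1{12}\cdot\frac{\delta_h^2}4 .$$
Thus $\kappa=\Omega(m)$.
\end{proof}

\subsection{Reduction from the clique number}

Excluding negative weights removes the tuned stars, but a different obstacle appears. Let $F$ be any graph on $n\ge2$ nodes, and let $\omega$ be the size of its largest clique. We also write $F$ for its node set. Form $\Gr_F$ by adding two non-adjacent nodes $h$ and $r$, each joined to all of $F$. Attach a set $C_h$ of $n$ leaves to $h$ and a set $C_r$ of $n^2$ leaves to $r$. Thus $N=n^2+2n+2$. By Proposition \ref{prop:necessary}(a) at $r$, and (b) with $S=\{h\}$, every admissible $L$ on $\Gr_F$ satisfies
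\begin{equation}\label{eq:GF}
\eta\le2\kappa/n^2,\qquad\delta_h\le6\kappa/n .
\end{equation}

\begin{theorem}\label{th:clique}
For every $F$ we have $\kappa^+(\Gr_F)=\Theta(n/\omega)$. Consequently, for every $\epsilon\in(0,1/2)$ it is NP-hard to approximate $\kappa^+$ within a factor $N^{1/2-\epsilon}$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let the weights be nonnegative. Put $y=We_h$, $\delta=\delta_h$ and $\theta=\eta/\delta$. The probability vector $y$ has at most $2n+1$ nonzero entries, so $\delta\ge\|y\|^2\ge1/(3n)$. By \eqref{eq:GF}, both $\delta$ and $\theta$ are at most $6\kappa/n$. If $\theta>1/40$ then $\kappa\ge n/240$, so assume $\theta\le1/40$. Define
$$V_0=\{v:|y_v-\delta|\le\delta/4\}.$$
By \eqref{eq:key} with $v=s=h$, the $y$-mass of $V_0$ is at least $1-16\theta\ge1/2$.

We claim that $\delta_v\le5\delta$ for all $v\in V_0$. Suppose not, and draw $u$ with probability $W_{vu}$. By \eqref{eq:key} with $s=h$, the event $y_u<\delta/2$ has probability at most $16\theta$. By \eqref{eq:key} with $s=v$, the event $W_{uv}<\delta_v/2$ has probability at most $4\eta/\delta_v\le\theta$. The set $V_1$ of nodes for which neither event occurs thus has $\sum_{u\in V_1}W_{uv}\ge1/2$. For $u\in V_1$ we have $W_{uv}\ge\delta_v/2\ge2y_v$, so $(W_{uv}-y_v)^2\ge W_{uv}\delta_v/8$. Now \eqref{eq:key}, with $(h,v)$ in place of $(v,s)$, reads
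\begin{equation}\label{eq:hv}
\sum_uy_u(W_{uv}-y_v)^2\le\eta\,\delta_v .
\end{equation}
The nodes of $V_1$ contribute at least $\delta\delta_v/32$ to the left side. Hence $\theta\ge1/32$, a contradiction which proves the claim.

For $v\in V_0$, the claim and \eqref{eq:hv} show that the nodes $u$ with $W_{uv}=0$ have $y$-mass at most $5\eta\delta/(3\delta/4)^2\le9\theta$. Take a clique that is maximal within $V_0$. It has at most $\omega+1\le2\omega$ members. Every node of $V_0$ is a member or is non-adjacent to a member, so
$$\tfrac12\le2\omega\,(9\theta+5\delta/4)\le123\,\omega\kappa/n .$$
In all cases $\kappa\ge n/(246\,\omega)$.

\emph{Upper bound.} Let $Z$ be a clique of size $\omega$ in $F$, and put $\beta=n/\omega$ and $\Lambda=n^2+2\beta n\ge4n$. Let $\Pi_0$ be the orthogonal projection on the vectors supported in $Z\cup\{h\}$ with sum zero. It is the Laplacian of that clique with weights $1/(\omega+1)$. Take
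$$L=\Lambda\Pi_0-\beta L_{h,Z}+2\beta L_{r,F}+L_{h,C_h}+L_{r,C_r}.$$
All weights are nonnegative, since $\Lambda/(\omega+1)\ge\beta$.

To bound the second eigenvalue, let $f_r=0$ and let $\bar f$ be the mean of $f$ on $Z$. Projecting on $e_h-\one_Z/\omega$ gives $f^T\Pi_0f\ge\frac12(f_h-\bar f)^2$. Also $\beta f^TL_{h,Z}f\le\beta\sum_Zf_u^2+n(f_h-\bar f)^2$. Hence
$$f^TLf\ge n(f_h-\bar f)^2+\beta\sum_Ff_u^2+\sum_{C_h}(f_u-f_h)^2+\sum_{C_r}f_u^2 .$$
As $n\bar f^2\le\beta\sum_Ff_u^2$, it follows that $nf_h^2\le2f^TLf$, and then that $\|f\|^2=O(f^TLf)$. So $L$ is admissible with second eigenvalue $\Omega(1)$.

With $\Pi=\Pi_0+e_re_r^T$, the matrix $M=L-\Lambda\Pi$ equals
\begin{gather*}
M=D+(e_hz_1^T+z_1e_h^T)-(e_rz_2^T+z_2e_r^T),\\
z_1=\beta\one_Z-\one_{C_h},\qquad z_2=2\beta\one_F+\one_{C_r},
\end{gather*}
where $D$ is diagonal and $\|D\|\le2\beta$. We check the three conditions of Proposition \ref{prop:bands}(b).
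\begin{itemize}
\item Since $\Pi\one_Z=\Pi\one_F=-\Pi e_h$, we have $\|\Pi z_1\|\le\beta$ and $\|\Pi z_2\|\le2\beta$. Thus $\|\Pi M\Pi\|\le8\beta$.
\item We have $\Pi^\perp e_r=0$, $\|\Pi^\perp e_h\|^2\le1/\omega$ and $\|z_1\|^2\le2\beta^2\omega$. Thus $\|\Pi^\perp M\Pi^\perp\|\le5\beta$.
\item Each of $\|D\|^2$, $\|z_1\|^2$ and $\|z_2\|^2$ is at most $2\beta\Lambda$. Thus $\|M\|^2=O(\beta\Lambda)$.
\end{itemize}
Therefore $\kappa(L)=O(\beta)$.

\emph{Hardness.} An estimate of $\kappa^+(\Gr_F)$ within $N^{1/2-\epsilon}$ gives an estimate of $\omega$ within $O(n^{1-2\epsilon})$. Estimating the clique number within $n^{1-\epsilon}$ is NP-hard for every $\epsilon\in(0,1)$, by Zuckerman's derandomization \cite{zuckerman2007} of H{\aa}stad's theorem \cite{hastad1999}.
\end{proof}

\section{A matching preconditioner}\label{sec:alg}

\subsection{Reprojecting from the square graph}

We now carry out the reprojection contemplated in \cite[Section 3.2]{apers2015}. Let $K(\Gr)$ be the least possible maximum weighted degree among \emph{nonnegative} weights on $\Gr^2$ whose Laplacian dominates $I-J$. Equivalently, $1/K(\Gr)$ is the largest gap between the top two eigenvalues of a symmetric stochastic matrix on $\Gr^2$. This is a semidefinite program \cite{boyd2004}, so weights within a factor two of optimal can be found in polynomial time.

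The idea is to route each edge of $\Gr^2$ through a relay node. Heavily loaded relays create large eigenvalues. We load them further until they all have the same weighted degree, so that these eigenvalues form one cluster.

\begin{proposition}\label{prop:round}
Let nonnegative weights $q_e$ on $\Gr^2$ be given, with weighted degrees at most $K$ and with Laplacian dominating $I-J$. In polynomial time one can construct nonnegative weights on $\Gr$ with
$$\kappa(L)=O\big(K\min\{\sqrt N,\;\sqrt\Delta+K\}\big).$$
\end{proposition}
\begin{proof}
Note that $K\ge1/2$, and put $d=\Delta+1\le N$. For each edge $e$ of $\Gr^2$ choose a relay $c(e)$ at distance at most one from both of its ends. For a nonnegative matrix $a$, write $\Phi_a(f)=\sum_{u,h}a_{uh}(f_u-f_h)^2$. To a set $A$ of edges of $\Gr^2$ we associate the matrix
$$a_{uh}=\sum_{e\in A:\ u\in e,\ c(e)=h}q_e .$$
Its row sums are at most $K$, its column sums are at most $Kd$, and
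\begin{equation}\label{eq:route}
\sum_{\{u,v\}\in A}q_{uv}(f_u-f_v)^2\le2\,\Phi_a(f).
\end{equation}

We first find a number $T\ge K\sqrt d$, a set $A$ with its matrix $a$, and a nonnegative matrix $b$ supported on pairs at distance at most one, with the following properties. Here $H$ denotes the set of nodes whose column sum in $a$ exceeds $T$.
\begin{itemize}
\item[(i)] $\Phi_a(f)+\Phi_b(f)\ge\frac14\|f\|^2$ for all $f\perp\one$.
\item[(ii)] $b$ has row sums at most $K$ and column sums at most $T$.
\item[(iii)] $\sum_{u\notin H}a_{uh}\ge T/2$ for all $h\in H$.
\end{itemize}

\emph{First choice: $T=2K\sqrt N$.} Let $A$ contain all edges and let $b=0$. Then (ii) is trivial and (i) follows from \eqref{eq:route}. Since $|H|\le KN/T$, the rows in $H$ contribute at most $K|H|\le T/4$ to any column. This gives (iii).

\emph{Second choice: $T=K\sqrt d+8K^2$.} Let $a^0$ be the matrix of all edges, with column sums $s_h$, and let $H_0=\{h:s_h>T\}$. Let $A$ contain the edges with at most one end in $H_0$. Put $b_{uh}=a^0_{uh}T/s_h$ for $h\in H_0$, and $b_{uh}=0$ otherwise. Then (ii) holds. We have $H\subseteq H_0$, and at least half of each column sum of $a$ comes from rows outside $H_0$, which gives (iii). Next,
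$$T\sum_{h\in H_0}f_h^2=\sum_{u,h}b_{uh}f_h^2\le2\,\Phi_b(f)+2K\|f\|^2 .$$
The edges outside $A$ contribute at most $2K\sum_{H_0}f_h^2$ to the quadratic form of $q$. For $f\perp\one$ we therefore get
$$\|f\|^2\le2\,\Phi_a(f)+\frac{4K}T\,\Phi_b(f)+\frac{4K^2}T\|f\|^2 .$$
Since $T\ge8K^2\ge4K$, this gives (i).

\emph{Clustering.} Use the choice with the smaller $T$; square roots may be rounded up. Start from the weights on $\Gr$ whose quadratic form is $\Phi_a+\Phi_b$. All weighted degrees are at most $\Lambda=2K+Kd+T$, and those outside $H$ are at most $2K+2T$. For each $h\in H$ and $u\notin H$, add $t_ha_{uh}$ to the weight of $\{u,h\}$, where $t_h\ge0$ is chosen to make the weighted degree of $h$ exactly $\Lambda$. Let $L$ be the resulting Laplacian.

By (iii) we have $t_h\le2\Lambda/T$. The weighted degrees outside $H$ thus grow by at most $2K\Lambda/T$, which is $O(T)$ because $K^2d\le T^2$. By (i), $L$ is admissible with second eigenvalue at least $1/4$.

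Let $\Pi$ be the projection on the coordinates in $H$, and $M=L-\Lambda\Pi$. The squared norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. This gives $\|\Pi^\perp M\Pi^\perp\|=O(T)$ and $\|\Pi^\perp M\Pi\|^2=O(T\Lambda)$. The block $\Pi M\Pi$ has zero diagonal, and the weights inside $H$ were not raised. So
$$\|\Pi M\Pi\|\le2\|a\|+2\|b\|\le2K\sqrt d+2\sqrt{KT}\le4T .$$
Proposition \ref{prop:bands}(b) gives $\kappa(L)=O(T)$.
\end{proof}

The optimum $\kappa^*$ may use negative weights, whereas $K(\Gr)$ does not. Proposition \ref{prop:signs} in the appendix accounts for this: $K(\Gr)$ is both $O(\ksq\log^2N)$ and $O(\ksq^2\log\Delta)$.

\begin{theorem}\label{th:alg}
A polynomial-time algorithm finds, on every connected graph, nonnegative weights with
$$\kappa(L)=O\big(\ksq\sqrt N\log^2N\big)\quad\text{and}\quad\kappa(L)=O\big(\ksq^2\sqrt\Delta\log\Delta+\ksq^4\log^2\Delta\big).$$
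Both bounds also hold with $\kappa^*$ or $\kappa^+$ in place of $\ksq$.
\end{theorem}
\begin{proof}
Solve the semidefinite program within a factor two and apply Propositions \ref{prop:round} and \ref{prop:signs}. The last sentence follows from \eqref{eq:chain}.
\end{proof}

On graphs with $\kappa^*\le c_1$, the algorithm thus achieves both $O(\sqrt N\log^2N)$ and $O(\sqrt\Delta\log\Delta)$. Unless $\mathrm P=\mathrm{NP}$, neither item of Theorem \ref{th:hard} can be strengthened by more than these logarithms, and the exponent $1/2$ in Theorem \ref{th:clique} is optimal. Unconditionally, Proposition \ref{prop:repulsion} is optimal up to a factor $O(\log^2N)$.

\subsection{Quality of the square-graph bound}

Theorem \ref{th:alg} shows that $\kappa^*/\ksq=O(\sqrt N\log^2N)$. This is nearly attained.

\begin{proposition}\label{prop:gap}
There are arbitrarily large graphs with $\ksq=O(1)$ and $\kappa^*=\Omega(\sqrt N)$.
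\end{proposition}
\begin{proof}
Take $\Gr_F$ with $F$ edgeless. The square of $\Gr_F$ does not depend on the edges of $F$. Theorem \ref{th:clique} for complete $F$, together with \eqref{eq:chain}, therefore gives $\ksq=O(1)$. For any admissible $L$, apply Proposition \ref{prop:necessary}(c) to all $2n$ neighbors of $h$, with $X=\{h,r\}$. By \eqref{eq:GF},
$$1\le\sqrt{2n\eta}+3\sqrt{\delta_h}\le(2+3\sqrt6)\sqrt{\kappa/n},$$
so $\kappa\ge n/88$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Scope and open questions}

\begin{itemize}
\item The lower bounds use $L\succeq0$. A quadratic filter can also converge with an indefinite Laplacian, and they do not cover that case. Filters of order three or more are not treated either.
\item A factor $\log^2N$ separates Theorems \ref{th:hard} and \ref{th:alg}. In terms of $\Delta$ the two match, up to $\log\Delta$, only for bounded $\kappa^*$. The best ratio as a function of $\Delta$ alone, over all values of $\kappa^*$, remains open.
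\item The favorable instances of Theorem \ref{th:hard} have a constant gap, but do not converge in finite time. The complexity of deciding whether $\mu_2=0$ is attainable is not settled here.
\item All hardness results are worst-case statements. They are compatible with the success of gradient descent on dense random graphs reported in \cite{apers2015}.
\end{itemize}

\subsection{Conclusions}

Optimizing the weights alone, or the filter alone, is tractable. Optimizing them jointly is NP-hard already at order two, even within a factor of order $\sqrt N$. The cause is that all large eigenvalues must share one cluster. A single large star fixes the position of that cluster, and the other heavily loaded parts of the network must then make compatible discrete choices to reach it. The square graph ignores these choices. Nevertheless, unless $\mathrm P=\mathrm{NP}$, reprojecting from it gives the best worst-case guarantee available in polynomial time, up to logarithmic factors.

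\appendix
\section{Removing signs on the square graph}

The following auxiliary comparison is assembled from known tools, and we make no attempt to optimize its logarithms. It uses Roch's dual of the fastest mixing problem \cite{roch2005}, a Gaussian projection as in \cite{louis2013,kwok2022}, and the clique decomposition of positive semidefinite matrices with a chordal pattern \cite{agler1988}.

\begin{proposition}\label{prop:signs}
We have $K(\Gr)=O(\ksq^2\log\Delta)$ and $K(\Gr)=O(\ksq\log^2N)$.
\end{proposition}
\begin{proof}
Write $K=K(\Gr)$ and $\kappa=\ksq$. Let $Q$ be a Laplacian on $\Gr^2$ with $I-J\preceq Q\preceq\kappa I$. Adjacency refers to $\Gr^2$ throughout.

\emph{First bound.} Let $0<|S|\le N/2$, and let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. Since $Q\one=0$, Cauchy--Schwarz gives
$$\one_S^TQ\one_S=-\one_S^TQ\one_{\partial S}\le\big(\one_S^TQ\one_S\cdot\kappa|\partial S|\big)^{1/2}.$$
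Hence $|S|/2\le\one_S^TQ\one_S\le\kappa|\partial S|$. The vertex expansion $\psi=\min\{1,\min_S|\partial S|/|S|\}$ is thus at least $1/(2\kappa)$. Kwok, Lau and Tung \cite[Theorem 1.4]{kwok2022}, sharpening \cite{olesker2021}, prove that a graph of maximum degree $d$ carries a symmetric stochastic matrix whose top two eigenvalues differ by $\Omega(\psi^2/\log d)$. Here $d\le\Delta^2$, which gives the first bound.

\emph{Second bound.} By the minimax theorem and the duality between fractional matchings and vertex covers, there are vectors $x_u$ and numbers $s_u\ge0$ with
$$\sum_ux_u=0,\qquad\sum_u\|x_u\|^2=1,\qquad\sum_us_u=1/K,$$
and $\|x_u-x_v\|^2\le s_u+s_v$ on every edge. Let $f_u$ be the inner product of $x_u$ with a common standard Gaussian vector. Let $r_u$ be the largest $|f_u-f_v|$ over the neighbors $v$ with $s_v\le s_u$, or zero if there are none. Then $\mathbb E\|f\|^2=1$. Also $\mathbb E\,r_u^2=O(s_u\log N)$, since $r_u$ is the largest modulus of fewer than $N$ centered Gaussians of variance at most $2s_u$. So some outcome has $f\ne0$, $f\perp\one$ and
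$$0<R:=\sum_ur_u^2=O(\log N)\,\|f\|^2/K .$$
Raise each $r_u$ to the least integer power of two that is at least $\max\{r_u,\sqrt{R/N}\}$. Now $\sum_ur_u^2\le8R$, and the radii take $O(\log N)$ values. The intervals $I_u=[f_u-r_u,f_u+r_u]$ of adjacent nodes intersect.

Apply Cholesky elimination to $Q$, in increasing order of right endpoints. Suppose that $u$, with right endpoint $t$, is being eliminated. Every remaining interval that meets $I_u$ contains $t$. The rank-one term removed is therefore supported on nodes whose intervals contain $t$, and nonzero entries continue to occur only between intersecting intervals. A zero pivot has a zero row and is skipped. We obtain a finite sum
$$Q=\sum_tQ_t,\qquad Q_t\succeq0,\qquad Q_t\text{ supported on }\{u:t\in I_u\}.$$
From $\one^TQ\one=0$ we get $Q_t\one=0$. Write $\|z\|_t^2=z^TQ_tz$, so that $\sum_t\|z\|_t^2\le\kappa\|z\|^2$. Let $z|_B$ denote $z$ with its entries outside $B$ set to zero, and let $A_r=\{u:r_u=r\}$. By Cauchy--Schwarz over the radii,
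$$\|f\|^2\le f^TQf=\sum_t\|f-t\one\|_t^2\le O(\log N)\sum_r\sum_t\big\|(f-t\one)|_{A_r}\big\|_t^2 .$$
Fix $r$ and an integer $j$. Let $B$ contain the nodes of $A_r$ whose interval meets the window $[jr,(j+1)r)$. For $t$ in this window, $Q_t$ vanishes on $A_r\setminus B$, so
$$\big\|(f-t\one)|_{A_r}\big\|_t^2\le2\big\|(f-jr\one)|_B\big\|_t^2+2r^2\|\one_B\|_t^2 .$$
As $|f_u-jr|\le2r$ on $B$, the sum over $t$ in the window is at most $10\kappa r^2|B|$. Each node of $A_r$ belongs to $B$ for at most three values of $j$. Altogether
$$\|f\|^2\le O(\kappa\log N)\,R\le O(\kappa\log^2N)\,\|f\|^2/K,$$
which is the second bound.
\end{proof}

\end{document}
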